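# When epistemic and strong independence agree, and a dichotomy for binary credal polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the independent natural extension coincides with the strong product. For finitely many finite-valued variables, the two credal sets are equal if and only if at most one marginal is not a simplex and at most one marginal cannot be specified by precise expectations. For binary variables, they agree on a given gamble for all marginals if and only if no two-variable section of that gamble is a saddle. This leads to a dichotomy for unconditional single-node inference in binary credal polytrees under epistemic irrelevance. If no local table has a saddle, then polynomial-time interval propagation is exact. If we also admit any one fixed rational local model with a saddle, then upper probabilities are NP-hard to approximate to within any fixed additive error below 1/2. Lower and upper probabilities are allowed to be zero throughout.

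**Keywords.** Credal networks, epistemic irrelevance, independent natural extension, strong product, polytrees, correlation inequalities, inapproximability.

## 1 Introduction

The local credal sets of a network can be combined into a joint model in more than one way. Under *strong independence*, the joint model is the convex hull of a set of Bayesian networks. Under *epistemic irrelevance*, one only requires that each local model remains valid after observing the non-parent non-descendants of its variable [2]. The second model contains the first. When they produce the same inference, there is no need to choose between them, and algorithms for one can be used for the other. We want to know when this happens, and what it costs when it does not.

De Bock and de Cooman settled the case of two unconnected binary variables in Ref. [4, Section 8], by listing the extreme points of the independent natural extension. For larger spaces, agreement is known when one of two marginals is precise or vacuous, and on the sums and products that are covered by external additivity and factorisation [6]. These last two properties underlie the efficient algorithms for trees [5] and the recursive methods of Ref. [3]. We give conditions that are both necessary and sufficient: on the marginals for arbitrary finite-valued variables, and on the gamble for any number of binary variables.

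Under strong independence, the 2U algorithm performs exact inference in binary polytrees in polynomial time [9], and there is a fully polynomial approximation scheme when the treewidth and the number of states are bounded [13]. Mauá et al. [12, Section 1] pointed out that neither result had a known counterpart under epistemic irrelevance. They proved that exact inference is NP-hard in polytrees with ternary variables, using inferences on which the two notions agree. That route is closed for binary polytrees, precisely because of 2U. We show that neither counterpart exists unless P = NP, and we identify the local models that are responsible.

Sections 2 and 3 introduce our notation and the two joint models. Section 4 characterises the marginals for which the two products coincide, and Section 5 characterises the gambles. Section 6 presents the dichotomy for binary polytrees, and Section 7 works out an example. All proofs are gathered in the Appendix.

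## 2 Variables, gambles and credal sets

Let $G$ be the finite set of nodes of a directed acyclic graph. We write $P(s)$, $A(s)$, $D(s)$ and $N(s)$ for the parents, ascendants, descendants and non-parent non-descendants of a node $s$. The graph is a *polytree* if it has no undirected cycles.

Each node has a variable $X_s$ with values in a non-empty finite set $\mathscr X_s$. For $S\subseteq G$, the tuple $X_S$ takes values in $\mathscr X_S:=\times_{s\in S}\mathscr X_s$. A *gamble* is a real-valued function on such a set, and $E_p(f)$ is the expectation of a gamble $f$ under a probability mass function $p$.

A *credal set* $K$ is a non-empty closed convex set of mass functions. Its *cone* consists of all non-negative multiples of its elements. The *lower* and *upper prevision* of $f$ are the minimum and maximum of $E_p(f)$ over $p\in K$.

## 3 Two joint models

### 3.1 Irrelevant natural extension and strong extension

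A credal network provides a local credal set $K(X_s|x_{P(s)})$ for every node $s$ and every value of its parents. Its *strong extension* $K^{\rm str}(X_G)$ is the convex hull of the Bayesian networks whose local mass functions belong to these sets.

For the *irrelevant natural extension* $K^{\rm irr}(X_G)$, we use three results from Ref. [4, Theorem 6, Propositions 3 and 7]. None of them requires positivity.

**I1.** A mass function $p$ belongs to $K^{\rm irr}(X_G)$ if and only if, for all $s$ and $x_{P(s)\cup N(s)}$, the marginal $p(x_{P(s)\cup N(s)},\cdot)$, as a function on $\mathscr X_s$, belongs to the cone of $K(X_s|x_{P(s)})$.

**I2.** $K^{\rm str}(X_G)\subseteq K^{\rm irr}(X_G)$.

**I3.** If $S\subseteq G$ contains the ascendants of all its nodes, then marginalising $K^{\rm irr}(X_G)$ to $\mathscr X_S$ yields the irrelevant natural extension $K^{\rm irr}(X_S)$ of the sub-network on $S$.

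### 3.2 Independent natural extension and strong product

If the graph has no edges, the local models are marginal credal sets $K_s$, whose cones we denote by $C_s$. The two extensions are then called the *independent natural extension* $\otimes_{s\in G}K_s$ and the *strong product* $\boxtimes_{s\in G}K_s$.

We call $p(\cdot,x_{G\setminus\{s\}})$ an *$s$-fibre* of $p$. By I1, a mass function belongs to $\otimes_{s\in G}K_s$ if and only if, for every $s$, all its $s$-fibres belong to $C_s$.

## 4 Marginals for which the products coincide

We call a credal set a *simplex* if its extreme points are linearly independent. We call it *equational* if it contains every mass function in its linear span. Equivalently, an equational credal set is specified by giving precise expectations for some gambles, and nothing else. Precise and vacuous credal sets have both properties.

Each property corresponds to one way in which the products can differ. The first way is elementary. If two gambles on different variables have non-negative lower previsions, then so does their product under strong independence. Under epistemic independence, this can fail.

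**Lemma 1.** *For $i\in\{1,2\}$, let $a_i$ be a gamble on $\mathscr X_i$ with non-negative lower prevision under $K_i$. Suppose that $p_i,r_i\in K_i$ satisfy $E_{p_i}(a_i)=0<E_{r_i}(a_i)$, and that the support of $r_i$ is contained in that of $p_i$. Then $E_p(a_1a_2)<0$ for some $p\in K_1\otimes K_2$.*

Every credal set that is not equational provides such $a_i$, $p_i$ and $r_i$.

The second way is geometric. Let $C_1$ and $C_2$ be closed convex cones that contain no line and span finite-dimensional spaces $L_1$ and $L_2$. Their *minimal tensor product* is the convex cone generated by the products $c_1\otimes c_2$ with $c_i\in C_i$. Their *maximal tensor product* consists of those $m\in L_1\otimes L_2$ for which $(\phi_1\otimes\phi_2)(m)\ge0$ whenever each linear functional $\phi_i$ is non-negative on $C_i$. Aubrun, Lami, Palazuelos and Plávala [1] proved that these two cones are equal if and only if $C_1$ or $C_2$ is generated by linearly independent vectors.

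It turns out that there are no other obstructions, whatever the number of variables.

**Theorem 2.** *For arbitrary credal sets $K_s$ on finite sets $\mathscr X_s$, $s\in G$, we have $\otimes_{s\in G}K_s=\boxtimes_{s\in G}K_s$ if and only if at most one $K_s$ is not a simplex and at most one $K_s$ is not equational.*

A credal set on a binary space is always a simplex, and it is equational exactly when it is precise or vacuous. For two binary variables, we therefore recover the criterion in Ref. [4, Section 8]. Larger spaces allow for other cases. For example, the products coincide if $K_1$ only fixes the mean of $X_1$ and $K_2$ is a linear-vacuous mixture.

## 5 Gambles on which the products coincide

The condition in Theorem 2 is restrictive, but an inference only requires agreement on one gamble. From now on, all variables are binary, with values $0$ and $1$ unless stated otherwise. We identify $K_s$ with the interval $[l_s,u_s]$ of probabilities that it allows for $X_s=1$.

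### 5.1 Saddles

For $q\in[0,1]^G$, let $p_q$ be the product mass function under which $X_s=1$ has probability $q_s$. With a gamble $f$ on $\mathscr X_G$, we associate the function
$$F(q):=E_{p_q}(f).$$
It is affine in each coordinate, so its partial derivative $\partial_sF$ does not depend on $q_s$. The upper prevision of $f$ under the strong product is the maximum of $F$ over the box $\times_{s}[l_s,u_s]$, and it is attained at a vertex.

A *section* of $f$ is a function of two coordinates $(q_s,q_t)\in[0,1]^2$, obtained by fixing all other coordinates of $F$ at arbitrary values in $[0,1]$. We call it a *saddle* if it has the form
$$c+\lambda(q_s-\alpha)(q_t-\beta),\qquad\lambda\neq0,\quad\alpha,\beta\in(0,1).\tag{1}$$
Equivalently, both of its partial derivatives assume both signs. A gamble *has a saddle* if one of its sections is a saddle, and is *saddle-free* otherwise.

We call $f$ *monotone in $X_s$* if $\partial_sF\ge0$ everywhere or $\partial_sF\le0$ everywhere. A gamble that is monotone in all its variables, with at most one exception, is clearly saddle-free. Section 7 shows that a saddle-free gamble need not be monotone in any variable.

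### 5.2 A correlation inequality

Harris's inequality [11] states that two non-decreasing gambles have non-negative covariance under every product mass function. If one of the gambles is saddle-free, we can replace its monotonicity by a condition at a single point.

**Proposition 3.** *Let $f$ be saddle-free and let $g$ be non-decreasing in every variable. Consider any $q\in[0,1]^G$ such that $\partial_sF(q)\ge0$ whenever $0<q_s<1$. Then*
$$E_{p_q}(fg)\ge E_{p_q}(f)\,E_{p_q}(g).$$

The proof moves $q$ to the vertices of the cube without letting the relevant derivatives become negative. Studying Boolean functions along such paths is a familiar idea; see for example Ref. [7]. Here, the essential point is the choice of the coordinate to move. As soon as a derivative vanishes, we move its coordinate, and the absence of saddles guarantees that this is safe.

### 5.3 Two variables suffice

With respect to $p_q$, where $q_s=u_s\in(0,1)$ for all $s$, every element of the independent natural extension has a non-increasing density. Proposition 3 therefore yields agreement on saddle-free gambles, and Lemma 1 provides the converse.

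**Theorem 4.** *For a gamble $f$ on finitely many binary variables, the following statements are equivalent.*

1. *For all marginals $K_s$, the credal sets $\otimes_{s\in G}K_s$ and $\boxtimes_{s\in G}K_s$ give $f$ the same upper prevision.*
2. *For all marginals $K_s$, they give $f$ the same lower prevision.*
3. *$f$ is saddle-free.*

*If $f$ has a saddle, then the upper previsions already differ for marginals of which only two are imprecise.*

In this sense, the two-variable case of Ref. [4] accounts for every gamble on binary variables that can tell the two products apart.

## 6 Binary polytrees

In a binary network, the local model of a node $s$ consists of a *lower table* $\underline t_s$ and an *upper table* $\overline t_s$. These are the gambles on $\mathscr X_{P(s)}$ that give the lower and upper probability of $X_s=1$ for each value of the parents. In statements about complexity, tables are rational and are listed in full.

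We now let $l_s$ and $u_s$ denote the unconditional lower and upper probability of $X_s=1$ under $K^{\rm irr}(X_G)$.

### 6.1 Networks without saddles

In a polytree, the joint credal set of the parents of a node lies between the strong product and the independent natural extension of their marginals. Theorem 4 allows us to close this gap.

**Proposition 5.** *Let $s$ be a node of a binary polytree and let $\Pi_s:=\times_{a\in P(s)}\{l_a,u_a\}$. If $\overline t_s$ is saddle-free, then $u_s=\max_{q\in\Pi_s}E_{p_q}(\overline t_s)$. If $\underline t_s$ is saddle-free, then $l_s=\min_{q\in\Pi_s}E_{p_q}(\underline t_s)$. No assumption on the other tables is needed.*

These are the recursions that 2U uses in the absence of evidence [9].

**Theorem 6.** *In a binary polytree whose tables are all saddle-free, $l_s$ and $u_s$ coincide with the corresponding bounds under the strong extension, for every node $s$. They can be computed exactly in polynomial time.*

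This covers noisy-OR, noisy-AND and logistic tables with any number of parents. It also covers tables in which one parent selects which of two others is copied.

### 6.2 Networks with saddles

One might hope that other tables can be handled by a more elaborate algorithm, or at least approximately. The next result rules this out for every one of them.

**Theorem 7.** *Fix any rational local model in which at least one of the two tables has a saddle. Consider the binary polytrees in which every node either carries this model, or has at most three parents and saddle-free tables.*

1. *Unless P = NP, no algorithm approximates $u_s$ to within additive error $\eta$ in time polynomial in $1/\eta$ and the size of the network. This holds even if only one node carries the fixed model.*
2. *If any number of nodes may carry the fixed model, then for every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $u_s\ge1-\delta$ from $u_s\le\delta$.*

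The constant answer $1/2$ has error at most $1/2$. By the second statement, no polynomial-time algorithm guarantees a smaller constant, unless P = NP. Yet these networks have bounded treewidth, and under strong independence they are solved exactly by 2U.

The same construction shows that Theorem 6 cannot be extended to arbitrary conditional inferences.

**Proposition 8.** *Consider binary polytrees whose nodes all have at most three parents and saddle-free tables. Unless P = NP, no algorithm approximates the upper probability of a value of one node, conditional on one observed leaf, to within additive error $\eta$ in time polynomial in $1/\eta$ and the size of the network. This holds even if the observation has lower probability at least $1/8$.*

## 7 Case study of three binary variables

Consider the gamble $f$ in Table 1.

| $x_1x_2x_3$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
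|---|---|---|---|---|---|---|---|---|
| $f$ | 1 | 4 | 8 | 7 | 0 | 15 | 11 | 14 |

Table 1: A saddle-free gamble that is monotone in none of its variables

Raising any one variable decreases $f$ for one value of the other two, and increases it for the remaining three values. Direct calculation shows that

- $\partial_1F<0$ requires $q_2<1/4$ and $q_3<1/12$;
- $\partial_2F<0$ requires $q_1>3/4$ and $q_3>11/12$;
- $\partial_3F<0$ requires $q_1<1/4$ and $q_2>3/4$.

Any two of these impose incompatible conditions on the remaining coordinate, so $f$ is saddle-free. By Theorem 4, the products agree on $f$ for all marginals. If all three marginals are $[1/4,3/4]$, the common upper prevision is $F(3/4,3/4,3/4)=89/8$.

The parity gamble $g:=(-1)^{X_1+X_2+X_3}$ has a saddle. For the same marginals, the strong product gives it upper prevision $1/8$. The independent natural extension contains the mass function $(1+g/2)/8$, under which $g$ has expectation $1/2$.

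## 8 Summary and Conclusions

We have characterised the finite marginals for which the independent natural extension equals the strong product, and the gambles on binary variables on which the two always agree. For unconditional single-node inference in binary polytrees, the second characterisation also marks the boundary of tractability. Saddle-free tables allow for exact interval propagation, and admitting any other rational local model makes even rough approximation NP-hard.

Two questions remain open. We do not know whether two-variable sections still decide agreement when the variables have more than two values. It would also be useful to find the condition on the tables that governs conditional inference, which by Proposition 8 must be more demanding than the absence of saddles.

## Appendix: Proofs

### Proof of Lemma 1

Choose $\eta\in(0,1]$ such that $\eta r_i\le p_i$ for both $i$, and let
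$$m:=r_1\otimes p_2+p_1\otimes r_2-\eta\,r_1\otimes r_2 .$$
Then
$$m(\cdot,x_2)=\big(p_2(x_2)-\eta r_2(x_2)\big)r_1+r_2(x_2)p_1\in C_1,$$
and by symmetry $m(x_1,\cdot)\in C_2$. Hence $p:=m/(2-\eta)$ belongs to $K_1\otimes K_2$. The first two terms of $m$ contribute nothing to the expectation of $a_1a_2$, and the third contributes a negative amount. ∎

### Proof of Theorem 2

*Necessity.* It suffices to show that the products of some pair of marginals differ. Indeed, multiplying an element of $(K_1\otimes K_2)\setminus(K_1\boxtimes K_2)$ by elements of the other $K_s$ gives an element of $\otimes_sK_s$. It cannot belong to $\boxtimes_sK_s$, because its marginal does not belong to $K_1\boxtimes K_2$.

Suppose first that $K_1$ and $K_2$ are not equational. Choose a mass function $z_i\notin K_i$ in the span of $K_i$, and hence in its affine hull. Choose $r_i$ in the relative interior of $K_i$. The segment from $r_i$ to $z_i$ meets the relative boundary of $K_i$ in a point $p_i=(1-y)r_i+yz_i$ with $0<y<1$. The support of $p_i$ therefore contains that of $r_i$.

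A proper supporting hyperplane at $p_i$ provides a gamble $a_i$ with non-negative lower prevision and $E_{p_i}(a_i)=0<E_{r_i}(a_i)$. Since $a_1a_2$ has non-negative expectation throughout $K_1\boxtimes K_2$, Lemma 1 shows that the products differ.

Suppose next that $K_1$ and $K_2$ are not simplices. By Ref. [1], some $m$ belongs to the maximal, but not to the minimal, tensor product of $C_1$ and $C_2$. Evaluation in $x_2$ is non-negative on $C_2$. Thus $\phi(m(\cdot,x_2))\ge0$ for every linear $\phi$ that is non-negative on $C_1$, which means that $m(\cdot,x_2)\in C_1$. Similarly, $m(x_1,\cdot)\in C_2$. Since $m\ne0$, we can normalise it, and this gives an element of $K_1\otimes K_2$ outside $K_1\boxtimes K_2$.

*Sufficiency.* We use induction on $|G|$, the case $|G|=1$ being trivial. Let $p\in\otimes_sK_s$. At least one marginal, say $K_1$, is a simplex. If possible, we choose it to be equational as well. Let $v_1,\dots,v_d$ be its extreme points. Expanding the $1$-fibres of $p$ gives
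$$p=\sum_{j=1}^dv_j\otimes w_j,\qquad w_j\ge0 .$$
It suffices to show that every $w_j$ belongs to the cone of $\boxtimes_{s\ne1}K_s$.

If $K_1$ is equational, then every $v_j$ is positive in some state $x^j$ in which all other extreme points vanish. Otherwise, $\sum_{k\ne j}v_k-\eta v_j$ would be non-negative for small $\eta>0$. It would then belong to $C_1$, contradicting linear independence. It follows that $w_j=p(x^j,\cdot)/v_j(x^j)$. For $s\ne1$, the $s$-fibres of $w_j$ therefore belong to $C_s$, and the induction hypothesis applies.

In the remaining case, every marginal lacks at least one of the two properties. By assumption, there are then exactly two marginals, and $K_2$ is equational. By linear independence of the $v_j$, each $w_j$ is a linear combination of the fibres $p(x_1,\cdot)\in C_2$. Since $w_j$ is also non-negative, it belongs to $C_2$. ∎

### Proof of Proposition 3

Let $I(q):=\{s:0<q_s<1\}$, and call $q$ *ascending* if $\partial_sF(q)\ge0$ for all $s\in I(q)$. We write $q^{s\leftarrow y}$ for $q$ with $q_s$ replaced by $y$. Put
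$$\Gamma(q):=E_{p_q}(g),\qquad\operatorname{cov}(q):=E_{p_q}(fg)-F(q)\Gamma(q).$$
As a function of $q_s$ alone, $\operatorname{cov}$ is a polynomial of degree at most two, in which $q_s^2$ has coefficient $-\partial_sF\,\partial_s\Gamma$. Since $\partial_s\Gamma\ge0$, it is concave in $q_s$ whenever $\partial_sF(q)\ge0$.

We prove that $\operatorname{cov}(q)\ge0$ for all ascending $q$, by induction on $|I(q)|$. If $I(q)=\emptyset$, then $p_q$ is degenerate and $\operatorname{cov}(q)=0$. Otherwise, there are two cases.

*Case 1: $\partial_tF(q)=0$ for some $t\in I(q)$.* We claim that $q^{t\leftarrow0}$ and $q^{t\leftarrow1}$ are ascending. If not, there is an $s\in I(q)\setminus\{t\}$ for which the affine function $y\mapsto\partial_sF(q^{t\leftarrow y})$ is negative at $0$ or at $1$. This function is non-negative at $q_t\in(0,1)$, so it has a slope $\lambda\ne0$ and a zero $\beta\in(0,1)$.

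The function $y\mapsto\partial_tF(q^{s\leftarrow y})$ has the same slope $\lambda$, and it vanishes at $\alpha:=q_s\in(0,1)$. The section through $q$ in the coordinates $s$ and $t$ is therefore a saddle, a contradiction. The claim follows. By the induction hypothesis and concavity in $q_t$, we find that $\operatorname{cov}(q)\ge0$.

*Case 2: $\partial_tF(q)>0$ for all $t\in I(q)$.* Fix $s\in I(q)$, and consider the closed interval
$$\{y\in[0,1]:\partial_tF(q^{s\leftarrow y})\ge0\text{ for all }t\in I(q)\},$$
which contains $q_s$. At either endpoint $y$, the point $q^{s\leftarrow y}$ is ascending. If $y\in\{0,1\}$, the induction hypothesis applies to it. If not, one of the defining inequalities is an equality, and Case 1 applies to it. So $\operatorname{cov}$ is non-negative at both endpoints and hence, by concavity in $q_s$, at $q$. ∎

### Proof of Theorem 4

Since $f$ is saddle-free if and only if $-f$ is, it suffices to consider upper previsions.

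Suppose that $f$ has a section of the form (1). For all variables other than $X_s$ and $X_t$, use the precise marginals that define this section. Let $K_s:=[\alpha,1]$. Let $K_t:=[0,\beta]$ if $\lambda>0$, and $K_t:=[\beta,1]$ if $\lambda<0$. The upper prevision of $f$ under the strong product is then $c$.

Apply Lemma 1 to $a_s:=X_s-\alpha$ and $a_t:=-\lambda(X_t-\beta)$. Here $p_s$ and $p_t$ correspond to the endpoints $\alpha$ and $\beta$, and $r_s$ and $r_t$ to the other endpoints. Multiply the resulting $p$ by the precise marginals. This gives an element of the independent natural extension under which $f$ has expectation $c-E_p(a_sa_t)>c$. Only two marginals are imprecise, as claimed.

Conversely, let $f$ be saddle-free. Assume first that every $[l_s,u_s]$ is contained in $(0,1)$. Let $q$ be a vertex of the box at which $F$ is maximal. If $\partial_sF(q)>0$ then $q_s=u_s$, and if $\partial_sF(q)<0$ then $q_s=l_s$. Interchanging the two values of a variable preserves the absence of saddles. We may therefore assume that $q_s=u_s$ and $\partial_sF(q)\ge0$ for all $s$.

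Every $p\in\otimes_sK_s$ then satisfies
$$(1-q_s)\,p(1,x_{G\setminus\{s\}})\le q_s\,p(0,x_{G\setminus\{s\}}),$$
so $g:=-p/p_q$ is non-decreasing in every variable. Proposition 3 gives $-E_p(f)\ge-F(q)$. Together with I2, this proves that the upper previsions are equal.

For arbitrary intervals, take $p\in\otimes_sK_s$ and $\eta\in(0,1)$. Replace each variable, independently and with probability $\eta$, by a fair coin flip, and call the resulting mass function $p^\eta$. Doing this for $X_s$ maps the $s$-fibres into the cone of
$$K_s^\eta:=(1-\eta)[l_s,u_s]+\eta/2\subset(0,1).$$
For $t\ne s$, it replaces $t$-fibres by non-negative combinations of $t$-fibres. Hence $p^\eta\in\otimes_sK^\eta_s$, so $E_{p^\eta}(f)$ is at most the maximum of $F$ over $\times_sK_s^\eta$. Now let $\eta\to0$. ∎

### Proof of Proposition 5

Let $G_s:=A(s)\cup\{s\}$. By I3, we can work in the sub-network on $G_s$. There, $s$ is a descendant of every other node, so $X_s$ is summed out in all the constraints in I1 except its own. Its own constraints allow any conditional probabilities between the two tables. Hence, for arbitrary tables,
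$$u_s=\max_{p\in K^{\rm irr}(X_{A(s)})}E_p(\overline t_s),\qquad l_s=\min_{p\in K^{\rm irr}(X_{A(s)})}E_p(\underline t_s).\tag{2}$$

Since the graph is a polytree, $A(s)$ is the disjoint union of the blocks $G_a$, $a\in P(s)$, and there are no edges between blocks. By I1, a mass function $p$ therefore belongs to $K^{\rm irr}(X_{A(s)})$ if and only if, for every $a$, fixing the values in all other blocks always leaves an element of the cone of $K^{\rm irr}(X_{G_a})$.

This has two consequences. First, every product of elements of the $K^{\rm irr}(X_{G_a})$ is allowed, so the marginal of $K^{\rm irr}(X_{A(s)})$ on $\mathscr X_{P(s)}$ contains $\boxtimes_a[l_a,u_a]$. Second, given the other blocks, the probability of $X_a=1$ lies in $[l_a,u_a]$ whenever it is defined. By averaging, the same holds given only the other parents, so this marginal is contained in $\otimes_a[l_a,u_a]$. The result follows from Eq. (2) and Theorem 4. ∎

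### Proof of Theorem 6

Apply Proposition 5 in a topological order. By induction, both $l_s$ and $u_s$ are attained by Bayesian networks on $G_s$ that use only lower and upper tables: multiply the attaining networks for the parents, and append the appropriate table of $s$. Such a network extends to an element of $K^{\rm str}(X_G)$. Together with I2, this proves the first claim.

A node with $k$ parents has tables of size $2^k$ and requires $O(k4^k)$ arithmetic operations. Every number that is computed is a probability in one of these Bayesian networks. Its denominator therefore divides the product of all the denominators in the input, so it has polynomial length. ∎

### Proof of Theorem 7

We reduce from the maximum cut problem for unweighted graphs, which is NP-hard [10]. Take a graph on $\{1,\dots,n\}$, with $n\ge2$. For $v\in\{-1,1\}^n$, let $\operatorname{cut}(v)$ be the number of edges $\{i,j\}$ with $v_i\ne v_j$, and let $\mathrm{OPT}$ be its maximum.

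**Step 1: writing a cut as a mean absolute deviation.** Using a variant of the construction in Ref. [8], we let
$$a_i:=3n^3+2ni^2+i,\qquad a:=\sum_{i=1}^na_i,\qquad Q:=16n^2a,\qquad M:=Qa .$$
These numbers are polynomially bounded in $n$. For $i\ne j$, we have $2\le|a_i-a_j|<3n^3$. Moreover, $a_i-a_j$ determines $(i,j)$: its residue modulo $2n$ determines $i-j$, after which $i^2-j^2$ determines $i+j$.

Let $\Delta$ consist of the numbers $\pm(a_i-a_j)$ for which $\{i,j\}$ is an edge. The numbers $0$ and $\pm a_i$ are at distance at least $2$ from every element of $\Delta$. For $i\ne j$, the number $a_iv_i+a_jv_j$ belongs to $\Delta$ if and only if $\{i,j\}$ is an edge and $v_i\ne v_j$.

Let $h:\mathbb R\to[0,1]$ equal the indicator of $\Delta$ on the integers, and interpolate linearly between them. This function is even and $1$-Lipschitz. For integers $\theta$, put
$$b(\theta):=h(\theta/Q),\qquad b''(\theta):=b(\theta+1)-2b(\theta)+b(\theta-1).$$
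Then $|b''|\le2/Q$, and $b''$ vanishes outside $[-M,M]$ and sums to zero. Hence
$$\pi(\theta):=\frac{1+b''(\theta)/2}{2M+1},\qquad\theta\in\{-M,\dots,M\},$$
is a strictly positive and symmetric mass function. Summation by parts gives $\sum_\theta|z-\theta|\,b''(\theta)=2b(z)$ for all integers $z$. For integers $|z|\le M$, it follows that
$$(2M+1)\sum_\theta\pi(\theta)|z-\theta|=z^2+M(M+1)+b(z).\tag{3}$$

Let $\Theta$ have mass function $\pi$, and let $R_1,\dots,R_n\in\{0,1\}$ equal $1$ with probability $1/Q$, all independently. We write $\mathbb E$ for the corresponding expectation. The integer
$$Z_v:=\sum_{i=1}^na_iv_i(QR_i-1)$$
satisfies $|Z_v|\le M$, $\mathbb EZ_v=0$ and $\mathbb EZ_v^2=(Q-1)\sum_ia_i^2$. This second moment does not depend on $v$.

Since $Z_v/Q$ is within $a/Q\le1$ of $\sum_ia_iv_iR_i$, we can estimate $\mathbb E\,b(Z_v)$ as follows.

- If at most one $R_i$ equals $1$, then $b(Z_v)=0$.
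- If exactly $R_i$ and $R_j$ equal $1$, then $b(Z_v)$ is within $a/Q$ of the indicator that $\{i,j\}$ is a cut edge. This event has probability between $(1-n/Q)/Q^2$ and $1/Q^2$.
- Three or more of the $R_i$ equal $1$ with probability at most $n^3/(6Q^3)$.

Therefore
$$\big|Q^2\,\mathbb E\,b(Z_v)-\operatorname{cut}(v)\big|\le\frac{n^2(a+n)}{2Q}+\frac{n^3}{6Q}\le\frac{2n^2a}{Q}=\frac18 .$$

Now define
$$\Phi:=\max_v\mathbb E|Z_v-\Theta|,\qquad C:=(Q-1)\sum_ia_i^2+M(M+1),$$
$$m:=2n+2M,\qquad\varepsilon:=\frac1{320\,mM(2M+1)Q^2}.$$
By Eq. (3), $Q^2((2M+1)\Phi-C)$ is within $1/8$ of $\mathrm{OPT}$. Since $\Phi\le2M$, every real number $\Phi'$ satisfies
$$|\Phi'-\Phi|\le20m\varepsilon\Phi\quad\Longrightarrow\quad\big|Q^2\big((2M+1)\Phi'-C\big)-\mathrm{OPT}\big|\le\tfrac14 .\tag{4}$$

**Step 2: the imprecise roots.** We introduce vacuous roots $V_1,\dots,V_n$ with values $\pm1$, and a root $B$ with values $\pm1$ whose mean lies in $[-\varepsilon,\varepsilon]$. We also introduce $m$ roots with values in $\{0,1\}$, which we call *coins*. Each coin has a *nominal* probability in $(0,1)$ of being $1$:

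- for $1\le i\le n$, the coins $R_i^{+}$ and $R_i^{-}$ have nominal probability $1/Q$;
- for $-M\le\theta<M$, the coin $S_\theta$ has nominal probability $\pi(\theta)/\sum_{\theta'\ge\theta}\pi(\theta')$.

The credal set of a coin allows all odds within a factor $\kappa:=(1+\varepsilon)/(1-\varepsilon)$ of its nominal odds. Let $\nu$ be the product of the nominal mass functions.

Let $R_i$ be $R_i^+$ if $V_i=1$ and $R_i^-$ otherwise. Put $Z_i:=a_iV_i(QR_i-1)$ and $Z:=\sum_iZ_i$. Let $\Theta$ be the least $\theta$ with $S_\theta=1$, or $M$ if there is none. For $V=v$ and under $\nu$, the pair $(Z,\Theta)$ is distributed as $(Z_v,\Theta)$ in Step 1.

Let $\Psi$ be the upper prevision of $B(Z-\Theta)$ under the independent natural extension of these roots. We claim that
$$\varepsilon\Phi\le\Psi\le(1+8m\varepsilon)\,\varepsilon\Phi.\tag{5}$$

For the upper bound, take any $p$ in this extension. The constraints on the $B$-fibres give $E_p(B(Z-\Theta))\le\varepsilon E_p(|Z-\Theta|)$. Given $V$ and any set of other coins, each value of a coin has at most $\kappa$ times its nominal probability. By the chain rule, every joint value $w$ of the coins satisfies
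$$p(w|v)\le\kappa^m\nu(w)\le(1+8m\varepsilon)\nu(w)\quad\text{whenever }p(v)>0.\tag{6}$$
The upper bound follows.

For the lower bound, fix $V$ at a maximiser in the definition of $\Phi$, and give the coins and $B$ the mass function
$$\tfrac12\,\nu(w)\big(1+\varepsilon B\operatorname{sgn}(Z-\Theta)\big).$$
A similar perturbation is used to bias randomness extractors in Ref. [14]. Given all other roots, the mean of $B$ lies in $[-\varepsilon,\varepsilon]$, and the odds of each coin are within a factor $\kappa$ of nominal. The vacuous roots impose no constraints. This mass function is therefore allowed, and it gives $B(Z-\Theta)$ expectation $\varepsilon\Phi$.

**Step 3: the rest of the network.** We add the following precise nodes, with values in $\{0,1\}$.

| Node | Parents | Probability of the value $1$ |
|---|---|---|
| $Y_i$, $1\le i\le n$ | $V_i,R_i^+,R_i^-$ | $(1+Z_i/M)/2$ |
| $W_M$ | none | $0$ |
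| $W_\theta$, $-M\le\theta<M$ | $S_\theta,W_{\theta+1}$ | $S_\theta(1-\theta/M)/2+(1-S_\theta)W_{\theta+1}$ |
| $U_i$, $1\le i\le n$ | $U_{i-1},Y_i$ | $(iU_{i-1}+Y_i)/(i+1)$ |

Here $U_0$ stands for $W_{-M}$. The table of $Y_i$ is monotone in $R_i^+$ and in $R_i^-$, that of $W_\theta$ is monotone in $W_{\theta+1}$, and that of $U_i$ is monotone in both parents. All of them are therefore saddle-free.

As long as the only imprecise nodes are the roots of Step 2, the irrelevant natural extension has a simple description. By I3, its marginal on these roots is their independent natural extension. By I1 and the chain rule, in a topological order that starts with these roots, the other nodes conditionally follow the Bayesian network given by their tables.

Given the imprecise roots, the mean of $2U_0-1$ is $-\Theta/M$. The mean of $U:=2U_n-1$ is therefore
$$\frac{Z-\Theta}{(n+1)M}.\tag{7}$$

We now attach a node $T$ that carries the fixed local model. If its upper table has a saddle, let $f$ be this table and let the output node $o$ be $T$. Otherwise, let $f$ be one minus its lower table and let $o$ be a child of $T$ with table $1-T$. In both cases, $f$ has a saddle and, by Eq. (2), $u_o$ is the upper prevision of $f$ under $K^{\rm irr}(X_{A(T)})$.

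Being a saddle is an open condition on the fixed coordinates of a section. We can therefore choose a section of $f$ of the form (1) in which these coordinates, and hence $c$, $\lambda$, $\alpha$ and $\beta$, are rational. Let $\tau:=\min\{\alpha,1-\alpha,\beta,1-\beta\}$. We give $T$ the following precise parents:

- for the first free coordinate, a child of $U_n$ with table $\alpha+\tau U$;
- for the second, a child of $B$ with table $\beta+\tau\operatorname{sgn}(\lambda)B$;
- for each fixed coordinate, a root with the corresponding probability.

Every node has at most one child, so the network is a polytree. Given the imprecise roots, the parents of $T$ are independent. Eqs. (1) and (7) now yield
$$u_o=c+\frac{|\lambda|\tau^2}{(n+1)M}\,\Psi .$$
By Eq. (5), we can apply Eq. (4) to $\Phi'=\Psi/\varepsilon$. We obtain
$$|u_o-c_0-c_1\mathrm{OPT}|\le c_1/4,\tag{8}$$
where
$$c_1:=\frac{|\lambda|\tau^2\varepsilon}{(n+1)M(2M+1)Q^2},\qquad c_0:=c+c_1Q^2C .$$
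The network and these two numbers can be computed in polynomial time, and $1/c_1$ is polynomially bounded in $n$. An approximation of $u_o$ to within $c_1/8$ determines the integer $\mathrm{OPT}$. This proves the first statement.

**Step 4: amplification.** Suppose that we want to decide whether $\mathrm{OPT}\ge k$, for an integer $k$. Let $\mu:=c_0+c_1(k-1/2)$. By Eq. (8), $u_o-\mu\ge c_1/4$ if the answer is yes, and $u_o-\mu\le-c_1/4$ if it is no. We may assume that $\mu\in[0,1]$, because otherwise the answer is already known.

Give $o$ a precise child with table $(1-\mu+X_o)/2$. By Proposition 5, its upper probability $u$ satisfies $2u-1=u_o-\mu$.

We amplify this bias by a read-once monotone formula, in the spirit of Ref. [15]. Take $3^d$ disjoint copies of the network, and feed their outputs into a complete ternary tree of deterministic majority nodes, of depth $d$. The result is again a polytree. Majority is monotone, so Proposition 5 applies at each new node. Each level therefore maps $u$ to $3u^2-2u^3$, or equivalently, it maps $y:=2u-1$ to $(3y-y^3)/2$.

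This map is odd and increasing on $[-1,1]$. It multiplies $y\in[0,1/2]$ by at least $11/8$, and its iterates from $1/2$ converge to $1$. After $O(\log(1/c_1))$ levels, followed by a number of levels that depends only on $\delta$, we have $|y|\ge1-2\delta$, and the sign of $y$ is unchanged.

The size of the network is still polynomial in $n$. The upper probability at its last node is at least $1-\delta$ if $\mathrm{OPT}\ge k$, and at most $\delta$ otherwise. ∎

### Proof of Proposition 8

Use the construction above up to Eq. (7). Add a precise root $H$ that is uniform on $\{-1,1\}$, and a leaf $T$ with parents $H$, $U_n$ and $B$ and precise table
$$\frac12+\frac{U+B+HUB}{8}.$$
This table is non-decreasing in $U$ and in $B$, so it is saddle-free. Its entries lie in $[1/8,7/8]$. The event $T=1$ therefore has lower probability at least $1/8$, and we can condition on it by applying Bayes's rule to every $p\in K^{\rm irr}(X_G)$.

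By I1, $H$ is independent of $(U,B)$ under every such $p$. Hence
$$p(H=1|T=1)=\frac12+\frac{E_p(UB)}{8\,\big(1+E_p(U+B)/4\big)} .$$

The expression in Eq. (7) is bounded by $1$ in absolute value and has mean zero under $\nu$, for every value of $V$. By Eq. (6), $\sum_w|p(w|v)-\nu(w)|\le16m\varepsilon$, so $|E_p(U)|\le16m\varepsilon$. Since also $|E_p(B)|\le\varepsilon$, the factor $1+E_p(U+B)/4$ is within $5m\varepsilon$ of $1$.

The maximum of $E_p(UB)$ is $\Psi/((n+1)M)$. By Eq. (5), the upper conditional probability of $H=1$ is therefore
$$\frac12+\frac{\varepsilon\,\Phi'}{8(n+1)M},\qquad\text{with }|\Phi'-\Phi|\le20m\varepsilon\Phi .$$
By Eq. (4), approximating it to within a suitable inverse polynomial in $n$ determines $\mathrm{OPT}$. ∎
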